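# AN $\tilde O(n^{5/2})$ ALGORITHM FOR OPTIMUM MATCHING WITH REAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

A deterministic algorithm is given which finds an optimum perfect matching and an optimal dual solution in a simple graph with $n$ vertices and arbitrary real weights, using $\tilde O(n^{5/2})$ operations. Real numbers are only added, subtracted, halved and compared. The best published bound for real weights, $O(nm+n^2\log n)$ for $m$ edges, is thereby improved whenever $m\ge n^{3/2+\epsilon}$ for a fixed $\epsilon>0$. If the weights are afterwards changed on edges covered by a vertex set $U$, the final primal and dual solutions can be re-optimized in $\tilde O(n^2\sqrt{|U|})$ operations.

*Key words:* Optimum Matching, Strongly Polynomial Algorithm, Blossom Algorithm, Post-Optimality, Dynamic Trees.

## 1. Introduction

Throughout, $G=(V,E)$ is a simple graph with $n\ge2$ vertices and $m$ edges, and each edge $e$ has a real weight $c_e$. We seek a perfect matching of greatest total weight. An *operation* is an addition, subtraction, halving or comparison of reals, or an ordinary instruction on integers of $O(\log n)$ bits. The notation $\tilde O$ hides a fixed power of $\log n$.

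Edmonds' blossom algorithm [6] can be implemented in $O(n^3)$ operations [11]. Cunningham and Marsh [3] obtained the same bound with a primal algorithm, which also re-optimizes in $O(|U|n^2)$ operations after weight changes at a vertex set $U$. Gabow [8] reduced the cost of one search to $O(m+n\log n)$. His total of $O(nm+n^2\log n)$ is, to our knowledge, the best published bound for real weights, and it is still cubic on dense graphs.

Smaller bounds are known for integer weights of magnitude at most $N$. Scaling gives $O(m\sqrt n\log(nN))$ [5], following [9], and a randomized algebraic method gives $\tilde O(Nn^\omega)$, where $\omega$ is the matrix multiplication exponent [4]. The recent algorithms of [12] and [13] treat the unweighted problem.

We prove the bound $\tilde O(n^{5/2})$ for real weights, and the bound $\tilde O(n^2\sqrt{|U|})$ for re-optimization. Both follow from Theorem (30), which completes a partial solution with $f$ unmatched vertices in $\tilde O(n^2\sqrt f)$ operations. For solving from scratch, nothing is gained over [8] when $m\le n^{3/2}$. The method maintains dual feasibility, so it is not primal in the sense of [3].

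The algorithm keeps a fractional matching supported on a forest, and thus spreads the deficiency over many vertices. Only trees whose deficiency per vertex exceeds a threshold take part in a dual change. The threshold is chosen to have two properties. Few vertices lie near it, so the trees that start and stop moving involve a small, slowly changing set of vertices. It is also badly approximable by fractions, so every new forest edge carries a substantial amount, and there cannot be many such edges.

Several ingredients come from earlier work. The forests resemble network simplex bases [2]. Fractional assignments that leave spare capacity in proportion to blossom size are used for the unweighted problem in [13]. Our way of avoiding fractions follows Schmidt [14]. The data structure combines the move-to-front principle [15] with a simple form of Frederickson's two-dimensional trees [7].

Sections 2 to 5 describe the algorithm. Section 6 counts its steps and proves the locality property, and Section 7 derives the computation bound. Post-optimality is treated in Section 8.

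## 2. Preliminaries: Polyhedral combinatorics

For $S\subseteq V$, let $\gamma(S)$ and $\delta(S)$ be the sets of edges with two ends and with one end in $S$. For odd $|S|\ge3$ put $q_S=\frac12(|S|-1)$. We write $x(J)$ for $\sum_{j\in J}x_j$. The dual problem of [6] is

$$
\begin{array}{ll}
\text{minimize} & \sum_v y_v+\sum_S q_SY_S\\
\text{subject to} & Y\ge0,\\
& d_e:=y_u+y_v+\sum(Y_S: e\in\gamma(S))-c_e\ge0\quad\text{for } e=uv\in E.
\end{array}\tag{1}
$$

We call $d_e$ the *slack* of $e$, and call $e$ *tight* if $d_e=0$. For a perfect matching $M$, the objective value exceeds $c(M)$ by

$$d(M)+\sum_S Y_S\bigl(q_S-|M\cap\gamma(S)|\bigr)\ge0.\tag{2}$$

If this quantity vanishes, both solutions are optimal. If (1) is unbounded, there is no perfect matching.

## 3. Preliminaries: Graph theory

Let $\mathcal S$ be a nested family of vertex sets. The *children* of $S\in\mathcal S$ are the maximal members properly contained in $S$, together with the remaining vertices of $S$ as singletons. As in [3], $\mathcal S$ is a *shrinking family* if the children of each $S$ are joined by specified edges into an odd polygon $P(S)$. These polygons have total length $O(n)$. The *nodes* are the maximal members of $\mathcal S$ and the remaining singletons. Contracting them gives the graph $G\times\mathcal S$.

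A *state* consists of

- a feasible solution of (1);
- a shrinking family which contains every $S$ with $Y_S>0$ and whose polygon edges are tight;
- a matching of tight edges in $G\times\mathcal S$.

Its *deficiency* is the number of unmatched nodes. If this is zero, the matching extends along the polygons to a perfect matching of $G$ with $q_S$ edges in $\gamma(S)$ for each $S\in\mathcal S$ [3, (7), (8)]. Then (2) vanishes, and we call the state *optimal*.

Let $K$ be a positive integer. A *configuration* is defined like a state, except that the matching is replaced by non-negative integers $x_e$ on the edges of $G\times\mathcal S$ and $h_v$ on the vertices of $G$. We call $h_v$ the *height* of $v$, and the height of a node or tree is the sum over its vertices. We require the following.

(3) Every node $C$ satisfies $x(\delta(C))+h(C)=K$.

(4) The edges with $x_e>0$ are tight and form a forest $F$ on the nodes.

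(5) In every tree of positive height the nodes are labelled *outer* and *inner*, each edge joins an outer node to an inner one, and inner nodes have height zero.

Applying (3) at a leaf shows that a tree of height zero is a single edge with $x_e=K$. Its two nodes are labelled *neutral*. The same argument shows that every inner node has degree at least two in $F$. Summing (3) with signs over a tree $T$ of positive height gives

$$h(T)=K\cdot(\text{number of outer nodes}-\text{number of inner nodes}).\tag{6}$$

A state of deficiency $f$ yields a configuration with $h(V)=Kf$. Put $x_e=K$ on the matching, make each unmatched node outer, and give one of its vertices height $K$.

Conversely, a configuration yields a state of deficiency $h(V)/K$. Keep the neutral pairs, root each other tree at an outer node, and match each inner node to a node immediately below it.

## 4. Some graph-theoretic subroutines

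(7) *Move a unit from $u$ to $v$.* Here $u$ and $v$ lie in outer nodes of one tree, and $h_u>0$. Lower $h_u$ and raise $h_v$ by one. Along the tree path from the node of $u$ to that of $v$, add one to $x$ on edges traversed from outer to inner, and subtract one on the others. Edges that reach zero leave $F$, and trees of height zero become neutral. Conditions (3)–(5) are preserved.

(8) *Free an outer node $C$.* While $h(C)<K$, choose another node of positive height in the tree of $C$, such that all nodes strictly between the two have height zero, and move a unit from it to $C$. Such a node exists by (6), because the tree containing $C$ keeps positive height. When $h(C)=K$, no edge of $F$ meets $C$. Now set the heights in $C$ to zero.

(9) *Free an inner node $A$.* For each edge $e$ of $F$ at $A$, add $x_e$ to the height of its end outside $A$, and set $x_e=0$. Each branch of the tree at $A$ becomes a tree of positive height.

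To *pair* two freed nodes along a tight edge $e$ is to set $x_e=K$ and make them neutral. This restores (3).

(10) *Link using $e$.* Here $e$ is tight and joins an outer node to an inner or neutral node $A$ of another tree. If $A$ is neutral, label it inner and its partner outer. Add $e$ to $F$ with $x_e=0$. We shall see that the algorithm immediately moves a unit across $e$, which restores (4).

(11) *Shrink or augment using $e$.* Here $e$ is tight and joins distinct outer nodes $C,C'$.

(a) If they lie in different trees, free them and pair them along $e$.

(b) Suppose that the tree path between them contains an inner node $A$ with a neighbour $C''$ in $F$ off the path. Free $A$. The nodes $C,C',C''$ now lie in three different trees of positive height. Free them, pair $C$ with $C'$, and pair $A$ with $C''$.

(c) Otherwise the path and $e$ form an odd polygon with $i+1$ outer nodes and $i$ inner nodes, and the inner nodes meet no other edges of $F$. Add the union $S$ of these nodes to $\mathcal S$ as an outer node with $Y_S=0$. It satisfies (3), since $x(\delta(S))+h(S)=(i+1)K-iK$.

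(12) *Expand $S$.* Here $S\in\mathcal S$ is an inner or neutral node with $Y_S=0$. It is removed from $\mathcal S$ as follows. Call a child of $S$ an *entry* if an edge of $F$ ends in it. The entries divide $P(S)$ into arcs, an odd number of which have odd length. A single entry gives one closed arc. The interior nodes of an odd arc can be paired along that arc.

(a) If $S$ is neutral, its one entry stays paired with the partner of $S$. Pair the other children.

(b) Suppose that $S$ is inner and exactly one arc is odd. Pair the interior of that arc. The other children form a path $C_0,\dots,C_{2i}$ whose entries have even indices and include both ends. Label even children inner and odd children outer. Let $\xi_a$ be the total of $x$ entering $C_a$ from outside $S$. For even $a<2i$, put $x=\sum_{b>a}\xi_b$ on $C_aC_{a+1}$ and $x=\sum_{b\le a}\xi_b$ on $C_{a+1}C_{a+2}$. Since $\sum_b\xi_b=K$, conditions (3)–(5) hold.

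(c) Suppose that $S$ is inner and at least three arcs are odd. Going round the polygon, the starting entries of three successive odd arcs divide it into three odd arcs. Choose an edge of $F$ at each of these entries. Free $S$, and then free the outer ends of the three edges, which lie in different trees. Pair these ends with the three entries, and pair the interiors of the three arcs.

Cases (11a), (11b) and (12c) are *augmentations*. Each lowers $h(V)$ by $2K$. We regard all height changes as made one unit at a time, so an augmentation makes $O(K)$ unit changes.

## 5. The algorithm

The algorithm runs in *stages*. A stage receives a state of deficiency $f\ge1$, and either returns one of deficiency at most $f/2$ or shows that no perfect matching exists.

Put $B=20\lceil\log_2n\rceil$. Let $R=B^\ell$ be the least power of $B$ that is at least $2\min\{f,(Bnf)^{1/3}\}$, and put $K=\lceil8Rn/f\rceil$. Then

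$$1\le\ell\le B/20,\qquad \sqrt f\le R=\tilde O\bigl(\min\{f,(nf)^{1/3}\}\bigr).\tag{13}$$

Put $r_j=R/B^j$ and $n_j=n/B^j$ for $0\le j\le\ell$. For $j\ge1$ put

$$w_j=\frac{n_jr_j^2}{B^3},\qquad s_j=\max\Bigl\{\frac K{3R},\sqrt{\frac K{4r_{j-1}}}\Bigr\}.$$

The choice of $R$ ensures that $K\ge16n$ or $KR^2\ge64Bn^2$. In either case $s_\ell\ge4n/R$.

We keep intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_\ell$ with integer ends, where $I_j$ contains $r_j$ integers and $I_0=[R,2R-1]$. The single point $\theta$ of $I_\ell$ is the *threshold*. A vertex is *high*, *level* or *low* according as its height is above, equal to or below $\theta$. Let $J_j$ and $J_j'$ be the sets of points within distance $r_j/B$ and $2r_j/B$ of $I_j$, respectively.

A unit change of $h_v$ has *work* $R$ if it is part of an augmentation. Otherwise its work is $\min\{|h_v-\theta|,R\}$, evaluated before the change. For $j\ge1$, *counter $j$* holds the work done since $I_j$ was last chosen.

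(14) *Choose from index $j$.* For $i=j,\dots,\ell$ in turn, consider those positions of $I_i$ inside $I_{i-1}$ which are at distance at least $r_i$ from every number $Kp/s$, where $p,s$ are integers and $1\le s\le s_i$. Take one for which the fewest vertices have heights in $J_i'$. Set counter $i$ to zero.

A configuration is *balanced* if no tree contains both a high and a low vertex. In that case a tree with a high vertex, and each of its nodes, is called *active*. The *rate* of a node is $-1$ if it is active and outer, $+1$ if it is active and inner, and $0$ otherwise.

**One stage of the algorithm**

(15) Convert the state to a configuration, choose from index 1, and go to (18).

(16) If $h(V)\le Kf/2$, convert the configuration to a state and stop. Otherwise, if some counter $j$ is at least $w_j$, choose from the least such index and go to (18). If there is no such counter, go to (17).

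(17) For each node $C$ of rate $\rho$, add $\rho t$ to $y_v$ for all $v\in C$, and subtract $2\rho t$ from $Y_C$ if $C\in\mathcal S$. Take $t\ge0$ as large as feasibility in (1) permits. If $t$ is unbounded, stop: there is no perfect matching. Otherwise treat one constraint that prevents a further increase, and then go to (18).

- If an active inner node $S\in\mathcal S$ has $Y_S=0$, expand it.
- If a tight edge $e$ joins an active outer node to a node $A$ of rate at most $0$, there are three cases. If $A$ is outer, apply (11). If $A$ is a neutral member of $\mathcal S$ with $Y_A=0$, expand it. Otherwise link using $e$.

(18) While some tree contains a high and a low vertex, move a unit from a high vertex to a low one, chosen as follows. If one node contains both kinds, move within it. Otherwise take a tree path from a node with a high vertex to a node with a low vertex. Move to the first node on it that has a low vertex, from the last earlier node that has a high vertex. When the configuration is balanced, go to (16).

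On the path of any move in (18), the interior outer nodes contain only level vertices. A *step* consists of (15), a choice in (16), or an execution of (17), together with the balancing that follows.

## 6. Discussion of the algorithm

### Correctness and the number of steps

The dual change (17) preserves the slacks of edges of $F$ and of edges inside nodes. It is made only when $h(V)>Kf/2\ge4Rn$, so some vertex is high. By (6) the dual objective falls by $t\,h(T)/K\ge t$ for each active tree $T$. This justifies the conclusion drawn when $t$ is unbounded. For correctness it remains to show that (14) is possible, that a move follows each link, and that the stage ends.

**(19) Lemma.** *The total work of a stage is $O(nR^2)$. Hence there are $O(nR^2)$ moves, and $O(B^{3j+3})$ choices from index $j$.*

**Proof.** Let $\Psi=\sum_v\sum_{i=1}^{h_v}\min\{i,3R\}$. Initially $\Psi\le3RKf=O(nR^2)$. There are at most $f$ augmentations. Each has work $O(KR)$ and raises $\Psi$ by $O(KR)$.

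For a move in (18) from $u$ to $v$, put $\alpha=\min\{h_u,3R\}-\theta$ and $\beta=\theta-h_v$. Both are at least one. The move has work at most $\alpha+\beta$, and it lowers $\Psi$ by $\alpha+\beta-1\ge(\alpha+\beta)/2$. Since $\Psi\ge0$, the first claim follows.

Every move has work at least one. Each choice from index $j$ in (16) uses up work $w_j=nR^2/B^{3j+3}$ on counter $j$. ∎

**(20) Lemma.** *The choice (14) is always possible. Let $j\ge1$ and $W\ge0$. If counter $j$ is at most $w_j+W$, then at most $2n_j+W(B/r_j)^2$ vertices have had a height in $J_j$ since $I_j$ was last chosen.*

**Proof.** A number $Kp/s$ with $s\le K/(3R)$ is non-positive or at least $3R$, so it excludes no position of $I_j$. Distinct numbers $Kp/s$ with $s^2\le K/(4r_{j-1})$ differ by at least $4r_{j-1}$. Thus at most one of them excludes any position, and it excludes at most $3r_j$ positions. At least $(B-4)r_j$ positions remain.

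We prove the bound by induction on $j$, with $a_j=(1+11/B)^j<2$ in place of the coefficient 2. Every candidate for $J_j'$ lies in $J_{j-1}$. When $I_j$ is chosen, at most $a_{j-1}n_{j-1}$ vertices have heights in $J_{j-1}$. This is trivial for $j=1$, and otherwise holds because counter $j-1$ is below $w_{j-1}$.

A given height belongs to $J_j'$ for at most $(1+4/B)r_j$ positions. By averaging, the number of vertices with heights in the chosen $J_j'$ is at most

$$a_{j-1}n_{j-1}\,\frac{1+4/B}{B-4}\le(1+10/B)\,a_{j-1}n_j.$$

Any other vertex needs more than $r_j/B$ unit changes, each of work at least $r_j/B$, to reach $J_j$. The number of vertices that do so is at most

$$(w_j+W)(B/r_j)^2=n_j/B+W(B/r_j)^2.$$

Adding the two bounds completes the induction. ∎

In particular, at most $2n/R$ vertices are level when (17) begins. Put

$$g=\min\Bigl\{\frac RB,\ \frac{\sqrt K}{2B},\ \frac nR\Bigr\}.$$

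**(21) Lemma.** *For all integers $p,s$ with $1\le s\le4n/R$, we have $|Kp-\theta s|\ge g$.*

**Proof.** Take the least $j$ with $s\le s_j$. Since $\theta\in I_j$, the rule (14) gives $|Kp-\theta s|\ge sr_j$. If $j=1$, this is at least $R/B$. Otherwise $s>s_{j-1}\ge\sqrt{K/r_j}/(2B)$, and so $sr_j\ge\sqrt K/(2B)$. ∎

**(22) Lemma.** *A link using $e$ is followed, in the same step, by at least $g$ moves. All of them cross $e$ from its outer end.*

**Proof.** Before the link, no tree of positive height has all the vertices of its outer nodes level. Otherwise (6) would give $Kp=\theta s$ with $1\le s\le2n/R$, contrary to (21). So the inactive tree joined by $e$ has an outer node with a low vertex. This also holds for a newly labelled neutral pair.

The joined tree therefore has high vertices on the outer side of $e$ only. Its outer nodes have low vertices on the inner side only. Here, as in the definition of balance and in (18), only vertices of outer nodes are counted as high or low vertices of a tree, since only these can take part in a move. Moves never carry a height past $\theta$. Thus at least one move is made, every move crosses $e$, and any piece cut off is balanced.

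When balancing ends, one side of $e$ has all the vertices of its outer nodes level. Let $s$ be their number. We have $s\ge1$, because the outer end of $e$ keeps positive height, so that $x_e<K$ and the inner end has another neighbour. Summing (3) with signs over this side gives $x_e=|Kp-\theta s|$ for an integer $p$.

The number of moves is $x_e$, and each makes at most two vertices level. Hence $s\le2n/R+2x_e$. Either $x_e>n/R\ge g$, or $s\le4n/R$ and (21) applies. ∎

For the remaining counts we say that a node is *created*

- at the start of the stage, or when it arises by shrinking or expanding;
- when its label changes;
- when its height falls to zero, provided one of its vertices has had height at least $R/2$ since the node was last created.

In the last two cases we regard the old node as replaced by a new one. Let $Z$ be the number of creations in the stage.

A *switch* occurs when, in a step beginning with a choice in (16), a tree keeps all its edges but becomes or ceases to be active.

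**(23) Lemma.** *We have $Z=\tilde O(n\sqrt f)$. The numbers of steps, of edges entering or leaving $F$, and of switches are all $\tilde O(nf)$.*

**Proof.** By (13), each of $nR$, $nR^2/\sqrt K$ and $R^3$ is $\tilde O(nf)$. By (19) and (22), the number of links is therefore $O(nR^2/g)=\tilde O(nf)$.

After a link to a neutral node, all moves end in its partner, whose height starts at zero. The first $\lceil g\rceil$ of them have work at least $R/2$ each. So the number $L$ of such links is $\tilde O(nf/R)=\tilde O(n\sqrt f)$.

Next we show that the polygons of sets expanded as inner nodes have total length $O(n)$. Sets present at the start contribute $O(n)$. Let $S$ be formed by (11c) and later expanded as an inner node. It first lies in an inner node when some neutral $S'\supseteq S$ with $Y_{S'}>0$ is linked. The set $S'$ was formed no earlier than $S$, with $Y_{S'}=0$. It has therefore been an active outer node, and at that time all heights in $S$ were at least $R$.

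Choose a vertex in each child of $S$ that was inner when $S$ was formed. These children make up at least a third of $P(S)$. Charge each to the first subsequent rise of its chosen vertex from height $0$ to height $R$. This rise has work at least $R^2/4$. It ends before the vertex next lies in an inner node, so no rise is charged twice. The claim follows from (19).

Thus $O(n+L)$ inner nodes are created. Each shrinking consumes inner nodes in number at least a third of its polygon length. Hence all polygons formed or expanded have total length $O(n+L)$. Each inner or outer node becomes neutral at most once.

A height at most $R$ can fall only in an augmentation. A creation of the third kind therefore requires at least $R/2$ unit decreases in augmentations, and there are $O(fK/R)=O(n)$ such creations. So $Z=O(n+L)$.

There are $\tilde O(R^3)$ choices in (16). Every other step links or creates a node. Apart from links, $O(Z)$ edges enter $F$. This bounds the steps and the changes of $F$.

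Finally consider a switch in a step of work $W$ that chooses from index $j\ge2$. Let the outer nodes of the tree contain $s$ vertices. Their mean height $Kp/s$ lies between the old and new thresholds, hence in $I_{j-1}$. By (14), $s>s_{j-1}$. Each of these vertices has a height in $I_{j-1}$ at some time in the step. By (20), the step has at most

$$\bigl(2n_{j-1}+W(B/r_{j-1})^2\bigr)/s_{j-1}$$

switches. By (19), the sum over all such steps is $\tilde O\bigl(nR^2/(r_j^2s_{j-1})\bigr)=\tilde O(nR^2/\sqrt K)$. Choices from index 1 contribute $\tilde O(n)$ switches. ∎

### Locality

At the end of a step, a node is *touched* if it was created in the step or if its rate differs from that at the end of the previous step.

**(24) Lemma.** *Let $j\ge1$, and consider a run of consecutive steps in which $I_j$ is not chosen. Let $Z'$ nodes be created in the run. Put $W=0$ if counter $j$ ends below $w_j$, and otherwise let $W$ be the work of the last step. Then the number of distinct nodes touched is at most*

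$$6n_j+3W(B/r_j)^2+3Z'.$$

**Proof.** Counter $j$ is below $w_j$ when the last step begins, so it never exceeds $w_j+W$. Put $N=2n_j+W(B/r_j)^2$.

Call an outer node *near* from the first moment in the run at which one of its vertices has a height in $J_j$. By (20), at most $N$ of the nodes present at the start become near. We use three observations.

- An outer node whose rate changes is near. Its heights pass from one side of the threshold to the other, and the threshold stays in $I_j$.
- The interior outer nodes on the path of a move in (18) are near.
- The interior outer nodes on the path of a move in (8) are not near. They have height zero, and a near node is replaced when its height falls to zero.

It remains to count the inner nodes that are present at the start and later change rate. Call a move *heavy* if it belongs to an augmentation, or if one of its two vertices has a height outside $J_j$ beforehand. There are at most $(w_j+W)B/r_j$ heavy moves. Give credit to inner nodes by three rules.

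(a) When a node becomes near, each edge $e$ of $F$ at it gives $x_e$ to its inner end.

(b) At the end of a step, each outer node created in that step gives credit in the same way.

(c) A heavy move gives one unit to the first inner node on its path, and one to the last.

By (3), and since $K\ge8r_j$, the total credit is at most

$$K(N+Z')+KZ'+2(w_j+W)B/r_j\le2K(N+Z').$$

Let $A$ be an inner node present at the start, and consider the total of $x$ on edges from $A$ to near nodes. It rises when a neighbour becomes near, and (a) pays for this. It also rises when a move reaches $A$ from a near node and continues to a node that is not near. By the observations, such a move is heavy, and $A$ is its last inner node in the case of (18) and its first in the case of (8). So (c) pays for this.

Suppose that $A$ changes rate in some step. At the end of that step let $e$ be an edge of $F$ from $A$ to a node $C$ that is not near. If $C$ was created in the step, (b) pays for $x_e$. Otherwise $C$ has kept its rate, so $A$ and $C$ were in different trees before, and $e$ is the edge just linked. Since $C$ is not near, every move across $e$ started in $C$. These moves were heavy and had $A$ as first inner node, so (c) pays for $x_e$.

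Thus $A$ has received credit at least $x(\delta(A))=K$. There are at most $2(N+Z')$ such nodes, and at most $N+Z'$ other touched nodes. ∎

Order the touches within each step in any way. The *age* of a touch is the number of other nodes touched since the previous touch of the same node, capped at $n$. The first touch of a node has age $n$.

**(25) Lemma.** *For $1\le j\le\ell$, only $\tilde O(nB^{2j}+Z)$ touches have age greater than $9n_j$.*

**Proof.** Divide the steps that do not choose $I_j$ into runs. End a run when the next step chooses $I_j$, or when at least $n_j$ nodes have been created in it. By (19) there are $O(B^{3j+3}+Z/n_j)$ runs.

By (24), a run without its last step touches at most $9n_j$ nodes. A touch of greater age is therefore the first touch of its node in the run, or belongs to the last step. Applying (24) to each whole run bounds the number of these touches by

$$O\bigl(B^{3j+3}n_j+nR^2(B/r_j)^2+Z\bigr)=\tilde O(nB^{2j}+Z).$$

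Each remaining step chooses from an index $i\le j$. If $i=1$, it touches at most $n$ nodes. If $i\ge2$, apply (24) to that step alone, with index $i-1$. There are $O(B^{3i+3})$ such steps for each $i$, and summing gives the same bound. ∎

## 7. Implementation and computation bound

Let $j_0$ be the least $j\ge1$ with $B^j\ge\sqrt f$. By (13), $j_0\le\ell$. Put $D=\lfloor9n_{j_0}\rfloor+1$, so that $D\le n$ and $D=O(n/\sqrt f)$.

Let $\Lambda$ be the sum of all ages that are at least $D$. Grouping the ages into the ranges $(9n_j,9n_{j-1}]$ and using (23) and (25), we obtain

$$\Lambda=\sum_{j=1}^{j_0}\tilde O\bigl((nB^{2j}+Z)\,n_{j-1}\bigr)=\tilde O(n^2\sqrt f).$$

(26) *Heights and moves.* Store $F$ in top trees [1], with the values $x_e$ on its edges. Mark the outer nodes that have a high vertex, a low vertex, or positive height. Each of the following then takes $O(\log n)$ operations:

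- inserting or deleting an edge;
- finding a marked node in a tree, or the first one on a path;
- making the path update in (7), or finding an edge that has reached zero.

Keep a list of the unbalanced trees, and keep the vertices sorted by height.

The case analysis in (11) or (12), and rebuilding the top trees afterwards, take $\tilde O(n)$ operations. By (20), a choice from index $j$ takes $\tilde O(n_{j-1}+r_{j-1})$ operations, including the correction of marks. The total is $\tilde O(nR^2+nf+Zn)=\tilde O(n^2\sqrt f)$.

(27) *Best edges.* As in the cubic blossom implementations, store for each $S\in\mathcal S$ and each $v\notin S$ an edge $uv$ with $u\in S$ minimizing $y_u-c_{uv}$. This choice stays valid while $S$ exists, since $y$ changes uniformly on $S$. The array for $S$ is computed from those of its children in $O(n)$ operations per child.

When a node is created, these arrays give an edge of least slack from it to each other node in $O(n)$ operations. The slack of a pair of nodes means the slack of this edge, or $\infty$ if there is none.

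Let *time* be the sum of the amounts $t$ used so far in (17). Each node stores a recorded rate, the time when it was recorded, and its dual change up to that time. Any slack between nodes is then available in $O(1)$ operations. The stored change is passed to the vertices when the node disappears. The total cost is $O(n^2+Zn)$.

(28) *Pairs with an uncached node.* We keep a *cache* of nodes. At the end of a step, first correct the recorded rates of the cached nodes. Then bring each uncached touched node into the cache, one at a time, and record its rate. Empty the cache after every $2D$ arrivals. Order all nodes by their latest arrival.

A pair of nodes that are not both cached is held by its newer member. Each node keeps its pairs in three heaps, one for each rate of the older member, ordered by slack. The older member is uncached, so its recorded rate is fixed. All slacks in one heap thus change equally, and the heap order persists.

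From its three minima, and from $Y_C$ if relevant, a node $C$ finds in $O(1)$ operations the earliest time at which one of its constraints stops (17). These times are kept in a global heap for uncached nodes. For cached nodes they are recomputed at every step.

When $C$ arrives, remove its pairs from the heaps of all newer nodes. Those with an uncached node go into the heaps of $C$. Those with a cached node are set aside until the cache is emptied. A node newer than $C$ either arrived in the same filling of the cache as $C$, or was touched after the last touch of $C$. An arrival of age $a$ therefore costs $\tilde O(D+a)$. Emptying the cache costs $\tilde O(D^2)$, and creating or removing a node costs $\tilde O(n)$.

In each complete filling, the last $D$ arrivals have age at least $D$. So there are at most $1+\Lambda/D^2$ fillings. Apart from $\tilde O(D)$ operations per step, the total cost is $\tilde O(D^2+\Lambda+Zn)$.

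(29) *Pairs of cached nodes.* Form a forest $\hat F$ on $V$ from $F$ and all but one edge of each polygon. In (11c) omit the closing edge $e$, so that shrinking does not change $\hat F$. By (23), $\hat F$ undergoes $\tilde O(nf)$ edge changes.

Keep the Euler tours [10] of its trees concatenated in two lists, one for the active trees and one for the rest. Store the lists as balanced search trees. An edge change, or the transfer of a tour between the lists, takes $O(1)$ splits and joins. A tour needs a transfer only after an edge change, a shrinking, or a switch. There are thus $\tilde O(nf)$ splits and joins in all.

Represent each node by one occurrence of one of its vertices, marked with its recorded rate and with whether it is cached. An uncached node whose rate has changed now appears in the wrong list for its mark, and can be found in $O(\log n)$ operations.

Keep the two subsequences of cached outer nodes in separate balanced trees, and repeat each split and join in them. Counts of marks in the full lists give the positions. At each vertex of these smaller trees store an array indexed by the cached nodes. Its entry for $C$ is the outer node in that subtree, other than $C$, whose pair with $C$ has least slack.

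During a dual change all outer nodes of one list have the same rate, so the arrays remain correct. An array is computed from those of its children in $O(D)$ operations. A split or join therefore costs $\tilde O(D)$. So does an arrival, which also fills one new entry in each of $O(D)$ arrays.

The array at the root of the active list gives, for every cached node, its best cached active outer partner. Scanning it finds the first constraint among cached pairs in $O(D)$ operations.

Together, (28) and (29) determine $t$ and a constraint for (17). Their total cost is

$$\tilde O(nfD+D^2+\Lambda+Zn)=\tilde O(n^2\sqrt f).$$

**(30) Theorem.** *Given a state of deficiency $f\ge1$ in a simple graph with $n$ vertices and real weights, one can deterministically find an optimal state, or show that there is no perfect matching, in $\tilde O(n^2\sqrt f)$ operations.*

**Proof.** By Section 6 and (26)–(29), a stage is correct and takes $\tilde O(n^2\sqrt f)$ operations. Each stage at least halves the deficiency, so the costs of successive stages form a geometric series. ∎

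**(31) Theorem.** *In a simple graph with $n$ vertices and real weights, one can deterministically find an optimum perfect matching and an optimal solution of (1) supported on a shrinking family, or show that there is no perfect matching, in $\tilde O(n^{5/2})$ operations.*

**Proof.** We may assume $E\ne\emptyset$. Apply (30) to the empty matching, with $\mathcal S=\emptyset$ and $y_v=\frac12\max_ec_e$ for every $v$. ∎

For rational weights, each dual change at most doubles a common denominator of the data and multiplies their largest magnitude by at most a constant. All numbers therefore have polynomial length, and the algorithm is strongly polynomial.

The same bound holds for finding an optimum matching that need not be perfect. Apply (31) to two copies of $G$, with the two copies of each vertex joined by an edge of weight zero.

## 8. Post-optimality

The procedure of [3, Section 7] grows one tree for each vertex at which weights have changed. Theorem (30) lets us treat all these vertices together. We model the changes by auxiliary vertices, a familiar device in sensitivity analysis for matching (compare [16]). They are removed afterwards by the operation called liquidation in [5].

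**(32) Theorem.** *Suppose that an optimal state for a simple graph with $n$ vertices is given, and that the weights are changed to arbitrary reals on edges meeting a non-empty set $U\subseteq V$. An optimal state for the new weights can be found deterministically in $\tilde O(n^2\sqrt{|U|})$ operations.*

**Proof.** Keep $G$ with its old weights, and add two vertices $u'$ and $u''$ for each $u\in U$. Join $u'$ only to $u$, with weight zero. For each edge meeting $U$, add a copy with the new weight in which every end $u\in U$ is replaced by $u''$.

Every perfect matching of this graph contains all the edges $uu'$. Its other edges form a perfect matching of a copy of $G$ with the new weights, and every such matching occurs.

Give the added vertices $y$-values large enough for feasibility. The given state becomes a state of deficiency $2|U|$ in a graph with at most $3n$ vertices. Apply (30), and let $M$ be the resulting perfect matching, extended along the polygons.

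A vertex $u'$ has degree one, so it lies in no member of $\mathcal S$. If $S\in\mathcal S$ contains $u\in U$, then $uu'$ is therefore the only edge of $M$ leaving $S$. For every $S\in\mathcal S$ that meets $U$, add $Y_S/2$ to $y_v$ for all $v\in S$, set $Y_S=0$, and discard $S$.

This raises the slacks of edges leaving discarded sets and changes no others. Each remaining member of $\mathcal S$ is inside or disjoint from each discarded set, so its polygon edges stay tight. The edges of $M$ other than the $uu'$ stay tight as well. Deleting $u$ and $u'$ and renaming $u''$ as $u$, for each $u\in U$, gives the required state. ∎
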